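# Question Answering with Equality: From Theories to Single Facts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, when answers may use equality and function symbols are non-rigid, finding optimal answers is as hard for a single Prolog fact as for an arbitrary finite theory. Any finite theory without rigid symbols, together with an atomic question, can be compiled into one fact whose answers reproduce the original ones on all domains with at least two elements. For facts with a predicate of one fixed arity, checking that an answer is optimal is $\Pi^0_2$-complete, and deciding whether an optimal answer exists is $\Sigma^0_3$-complete. As a consequence, every sound and complete question answering algorithm produces redundant answers forever on some fact that has an optimal answer. Both problems are undecidable already for a binary predicate, and decidable for a unary one. This settles a question of ten Cate and Shan.

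## 1 Optimal Answers in the Partition Theory

For Groenendijk and Stokhof [6], a question $?\phi$ groups together the worlds in which $\phi$ has the same extension. A sentence is an answer if its truth value is constant on each group. Ten Cate and Shan [2] turned this account into a computational task: given a finite theory $\Sigma$ and a question, produce answers that $\Sigma$ entails, the stronger the better. An entailed answer is *optimal* if it entails all the others.

They showed that an optimal answer need not exist, and that optimality is undecidable in languages without equality. They left the case with equality open. They also asked which of the restrictions built into Prolog can be lifted at reasonable cost.

Unless we say otherwise, equality ($\approx$) is in the language and no function symbol is rigid. Thus the questioner is not assumed to know what any function symbol denotes. Our questions are atoms $?R\vec x$ with distinct variables. By [2, Corollary 1], the answers to such a question are, up to equivalence, the *$R$-sentences*: those whose only non-logical symbol is $R$. We write $\mathrm{Th}_R(\Sigma)$ for the set of $R$-sentences entailed by $\Sigma$. A structure $(D,R)$ *expands* to $\Sigma$ if the remaining symbols can be interpreted on $D$ so as to make $\Sigma$ true.

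An optimal answer is thus a uniform interpolant (cf. [1]). The existence of uniform interpolants is undecidable even in some small fragments of first order logic [9]. Our concern is its exact difficulty, and how little of a theory is needed to reach it.

### 1.1 Prolog Facts

A *fact* is the universal closure of a single atom $P(t_1,\dots,t_l)$. The question asked of a fact will always be $?P\vec x$. If all function symbols were rigid, as in Prolog, a fact would be its own optimal answer. Since they are not, they have to be removed. This is *unskolemization*, studied for single literals by Cox and Pietrzykowski [4] and for clause sets by Chadha [3].

Suppose we are asked "Who brings whom to the party?" If we know that everyone brings their best friend, $\forall x\,P(x,fx)$, then the optimal answer is $\forall x\exists y\,Pxy$. If we know that everyone brings their best friend's best friend, $\forall x\,P(x,ffx)$, we can say more. It cannot be that there are exactly two people, each bringing only the other, because the transposition of a two-element set has no square root.

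We will see that this effect is as complicated as first order logic allows. Section 2 compiles theories into facts. Section 3 derives the exact complexity of optimal answers, draws consequences for algorithms, and finds the least arity at which undecidability begins.

## 2 A Representation of Theories by Facts

A term with variables $x_1,\dots,x_k$ *represents* an operation $F\colon D^k\to D$ if it denotes $F$ under some interpretation of its function symbols on $D$. It is *universal* on $D$ if it represents every $k$-ary operation on $D$. For sets of terms, one asks for simultaneous representation [11].

The closest earlier work is by Taylor [15]. He proved that every $\Pi^1_2$ class of cardinals containing 0 and 1 is the class of cardinals in which some finite set of terms is universal, and that universality is undecidable (see also [7]). We claim nothing new about the cardinals in which terms are universal. Optimal answers depend on finer information, namely on *which* operations a term misses. We need exact control of these, on finite and infinite domains alike.

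Let $\Delta(a,b,u,v)$ be $u$ if $a=b$, and $v$ otherwise. Fix numbers $m\ge n$, put $k=m+6$, and write $k$-tuples as $\vec x=(w,a,b,u,v,\vec z,y)$, where $\vec z=(z_1,\dots,z_m)$.

**Definition 1 (Code).** Let $|D|\ge2$ and $R\subseteq D^n$. The *code* of $R$ is the operation

$$
F_R(w,a,b,u,v,\vec z,y)=
\begin{cases}
\Delta(a,b,u,v)&\text{if } w=a,\\
y&\text{if } w\ne a,\ u=v,\\
u&\text{if } w\ne a,\ u\ne v,\ (z_1,\dots,z_n)\in R,\\
v&\text{otherwise.}
\end{cases}\tag{1}
$$

Given a sentence $\sigma$, the code is *bad* if $(D,R)$ does not expand to $\sigma$. There are no codes on a one-element set.

For any two distinct elements $c,d$ and any values of the remaining arguments,

$$
(z_1,\dots,z_n)\in R\quad\text{iff}\quad F_R(c,d,c,c,d,\vec z,y)=c.\tag{2}
$$

So a code determines its relation. Since $y$ is arbitrary in (2), two different codes on the same set differ at more than one tuple.

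**Theorem 1.** *From a sentence $\sigma$ and an $n$-ary predicate $R$, one can compute a number $m\geq n$ and a term $t$ in $m+6$ variables such that, on every nonempty set, $t$ represents exactly those operations that are not bad codes. For $m$ one may take the larger of $n$ and the number of universal variables in a Skolem normal form of $\sigma$.*

The term will have the form $f(w,w,a,b,u,v,\vec z,B)$. If the subterm $B$ can be made to equal $y$, then $t$ represents whatever we put on the diagonal of $f$. But $B$ inspects that same diagonal. Where the diagonal does not behave like $\Delta$, the subterm can leave it and return $y$. Where it does behave like $\Delta$, the subterm is forced to use it to evaluate $\sigma$.

*Proof.* On a one-element set there is nothing to prove, so let $|D|\ge2$. Skolemize $\sigma$, and replace each atom $X\vec s$ whose predicate is neither $R$ nor equality by an equation $f_X(\vec s)\approx c_X$ in new symbols. This gives a sentence $\forall\vec z\,\alpha$, with $\alpha$ quantifier-free, to which $(D,R)$ expands iff it expands to $\sigma$.

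Take a new function symbol $f$ of arity $k+1$, and abbreviate

$$\mathsf F(s_1,\dots,s_k):=f(s_1,s_1,s_2,\dots,s_k).$$

*Step 1: saying that an operation is not a bad code.* Take new constants $c,d,e_1,\dots,e_k$. Following (2), let $\rho(s_1,\dots,s_n)$ be the equation

$$\mathsf F(c,d,c,c,d,s_1,\dots,s_n,c,\dots,c)\approx c.$$

Let $\gamma$ be the quantifier-free sentence saying that $\mathsf F(\vec e)$ has the value that (1) prescribes at $\vec e$, with $\rho$ in place of $R$. Put

$$\beta(\vec z):=\neg(c\approx d)\land\bigl(\neg\gamma\lor\alpha[\rho/R]\bigr).$$

**Claim 1.** Fix an interpretation of $f$, and let $\mathsf F$ denote $F$. The other symbols of $\beta$ can be interpreted so as to make $\forall\vec z\,\beta$ true iff $F$ is not a bad code.

For any choice of distinct $c,d$, let $R'$ be the relation defined by $\rho$. If $F=F_R$, then $R'=R$ by (2), and $\gamma$ holds for every $\vec e$. Hence $\forall\vec z\,\beta$ amounts to $\forall\vec z\,\alpha$ over $(D,R)$. If $F$ is not a code at all, then $F\ne F_{R'}$, so we can choose $\vec e$ to make $\gamma$ false. This proves the claim.

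*Step 2: evaluating $\beta$ by a term.* For terms $s_1,\dots,s_4$, abbreviate

$$[s_1,s_2,s_3,s_4]:=\mathsf F(s_1,s_1,s_2,s_3,s_4,\vec z,y).$$

Under a given interpretation, call a point $(\vec z,y)\in D^{m+1}$ *regular* if, at that point, $[a,b,u,v]=\Delta(a,b,u,v)$ for all $a,b,u,v\in D$.

We translate quantifier-free formulas into terms by the usual device from the theory of discriminator algebras (cf. [10]):

$$
\begin{aligned}
\langle s\approx s'\rangle(u,v)&:=[s,s',u,v],\\
\langle\neg\phi\rangle(u,v)&:=\langle\phi\rangle(v,u),\\
\langle\phi\land\psi\rangle(u,v)&:=\langle\phi\rangle\bigl(\langle\psi\rangle(u,v),v\bigr).
\end{aligned}\tag{3}
$$

By induction, at a regular point $\langle\phi\rangle(u,v)$ equals $u$ if $\phi$ is true and $v$ if it is false. Put $V:=\langle\beta\rangle(y,c)$.

*Step 3: detecting irregular points.* Take new function symbols $h_1,h_2,h_3,h_4,h,g$. Each has $\vec z,y$ as its last $m+1$ arguments, which we omit from the notation. Put

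$$
p:=g\bigl([h_1,h_1,h_3,h_4],\,[h_1,h_2,h(h_1),h(h_2)]\bigr),\qquad
q:=g\bigl(h_3,\,h(h_2)\bigr).
$$

**Claim 2.** Under every interpretation, $p=q$ at all regular points. For every interpretation of $f$, the six new symbols can be interpreted so that $p\ne q$ at all irregular points.

At a regular point, the first bracket equals $h_3$. The second equals $h(h_2)$, whether or not $h_1=h_2$. So $p=q$.

At an irregular point, choose $a,b,u,v$ with $[a,b,u,v]\ne\Delta(a,b,u,v)$.

- If $a=b$, set $h_1=a$, $h_3=u$, $h_4=v$, and let $g$ be the first projection. Then $p=[a,a,u,v]\ne u=q$.
- If $a\ne b$, set $h_1=a$, $h_2=b$, $h(a)=u$, $h(b)=v$, and let $g$ be the second projection. Then $p=[a,b,u,v]\ne v=q$.

The choices at different points do not interfere, because all six symbols take the point as an argument. This proves the claim.

*Step 4: the term.* Define

$$
B:=f(p,q,p,p,V,V,\vec z,y),\qquad t:=\mathsf F(w,a,b,u,v,\vec z,B).
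$$

The only variables in $B$ are $\vec z$ and $y$. At a regular point we have $p=q$, so $B=[p,p,V,V]=V$. Thus, under every interpretation,

$$
\text{at a regular point,}\qquad B=\begin{cases}y&\text{if }\beta(\vec z)\text{ is true},\\ c&\text{otherwise.}\end{cases}\tag{4}
$$

Suppose first that $F$ is not a bad code. Interpret $f$ by

$$
f(w,w',a,b,u,v,\vec z,y)=\begin{cases}F(w,a,b,u,v,\vec z,y)&\text{if }w=w',\\ y&\text{otherwise.}\end{cases}
$$

Then $\mathsf F$ denotes $F$. Interpret the other symbols as in Claims 1 and 2. At regular points, $B=y$ by (4). At irregular points, $B=y$ because $p\ne q$. Hence $t$ denotes $F$.

Conversely, suppose that $t$ denotes a code $F_R$ under some interpretation, and let $E$ be the operation denoted by $\mathsf F$. Fix $\vec z$, and let $\pi(y)$ be the value of $B$ at $(\vec z,y)$. For all $w,a,b,u,v,y$,

$$
E(w,a,b,u,v,\vec z,\pi(y))=F_R(w,a,b,u,v,\vec z,y).\tag{5}
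$$

Taking $w\ne a$ and $u=v$ in (5) shows that $\pi$ is injective. Taking $w=a$ shows that every point $(\vec z,\pi(y))$ is regular, so (4) applies at all these points.

If $\beta(\vec z)$ were false, we would have $\pi(\pi(y))=c$ for all $y$. This is impossible, as $\pi$ is injective and $|D|\ge2$. So $\beta(\vec z)$ is true and $\pi(\pi(y))=\pi(y)$. By injectivity, $\pi(y)=y$.

Since $\vec z$ was arbitrary, $\forall\vec z\,\beta$ holds, and $E=F_R$ by (5). By Claim 1, the code is not bad. ∎

### 2.1 Transferring the Answers

Let $\sigma$ be the conjunction of a finite theory $\Sigma$, and let $t$ be the term from Theorem 1. For a predicate $P$ of arity $k+1$, put

$$
A_\Sigma:=\forall\vec x\,P(\vec x,t),\qquad \theta:=\forall\vec x\,\exists x'\,P(\vec x,x').
$$

Thus $\theta$ is what one gets by treating $t$ as a plain Skolem term.

**Lemma 1.** *A structure $(D,P)$ expands to $A_\Sigma$ iff it satisfies $\theta$ and $P$ is not the graph of a bad code.*

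*Proof.* The structure expands iff $P$ contains the graph of an operation that $t$ represents. This requires $\theta$, so assume $\theta$. If $P$ is itself the graph of an operation, apply Theorem 1. Otherwise $P$ contains the graphs of two operations that differ at exactly one tuple. At most one of them is a code, and $t$ represents any that is not. ∎

By (1) and (2), a relation and the graph of its code are first order definable from each other. So there is a $P$-sentence $\delta$ saying that $P$ is the graph of a code. There are also computable translations, $\psi\mapsto\psi^P$ from $R$-sentences to $P$-sentences and $\chi\mapsto\chi^R$ in the other direction, such that, whenever $P$ is the graph of $F_R$,

$$
(D,P)\models\psi^P\iff(D,R)\models\psi,\qquad
(D,R)\models\chi^R\iff(D,P)\models\chi.
$$

**Theorem 2.** *Let $\Sigma$ be a finite theory without rigid symbols, and consider the questions $?R\vec x$ for $\Sigma$ and $?P\vec x$ for $A_\Sigma$, with equality allowed in answers.*

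1. *$A_\Sigma\models\delta\to\psi^P$ iff $\psi$ holds in all models of $\Sigma$ with at least two elements.*
2. *$\mathrm{Th}_P(A_\Sigma)$ is axiomatized by $\theta$ and the sentences $\delta\to\psi^P$ with $\psi\in\mathrm{Th}_R(\Sigma)$.*
3. *$\theta$ is optimal for $A_\Sigma$ iff all members of $\mathrm{Th}_R(\Sigma)$ hold in all structures with at least two elements.*
4. *$A_\Sigma$ has an optimal answer iff $\Sigma$ has one.*

*Proof.* (1) By Lemma 1, the models of $\delta$ that expand to $A_\Sigma$ are the graphs of the codes that are not bad.

(2) The listed sentences follow from $A_\Sigma$ by (1). Conversely, let $\chi\in\mathrm{Th}_P(A_\Sigma)$, and put

$$\hat\chi:=\exists x\exists x'\,\neg(x\approx x')\to\chi^R.$$

By Lemma 1, $\hat\chi\in\mathrm{Th}_R(\Sigma)$ and $\theta\land\neg\delta\models\chi$. By the translations, $\delta\land\hat\chi^P\models\chi$. Hence $\theta\land(\delta\to\hat\chi^P)\models\chi$.

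(3) This follows from (2), since the graph of every code satisfies $\theta$.

(4) If $\psi$ is optimal for $\Sigma$, then $\theta\land(\delta\to\psi^P)$ is optimal for $A_\Sigma$ by (2).

Conversely, let $\chi$ be optimal for $A_\Sigma$. Suppose that $(D,R)\models\hat\chi$ and $|D|\ge2$. The graph of $F_R$ satisfies $\chi$, hence all the sentences in (2). So $(D,R)$ satisfies $\mathrm{Th}_R(\Sigma)$. To obtain an optimal answer for $\Sigma$, conjoin $\hat\chi$ with a sentence excluding those of the two one-element structures that do not expand to $\Sigma$. ∎

Every recursively axiomatizable set of $R$-sentences with only infinite models axiomatizes $\mathrm{Th}_R(\Sigma)$ for some finite $\Sigma$, by a theorem of Kleene (see Craig and Vaught [5]). So each such theory is reproduced, in the sense of Theorem 2, by the answers to one fact.

### 2.2 Answers without Equality

None of this is visible in Prolog's own language.

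**Proposition 1.** *For every $\Sigma$, the sentence $\theta$ is optimal among the equality-free answers entailed by $A_\Sigma$.*

*Proof.* Let $(D,P)\models\theta$, and let $P'$ be the preimage of $P$ under the projection $D\times\mathbb N\to D$. The structures $(D,P)$ and $(D\times\mathbb N,P')$ satisfy the same equality-free sentences. The second expands to $A_\Sigma$ by Lemma 1, since $P'$ is not the graph of an operation. ∎

## 3 Finding the Optimal Answer to a Question

Let $W_i$ be the $i$-th recursively enumerable set. We use four standard facts [14]:

- $\{i: W_i=\emptyset\}$ is $\Pi^0_1$-complete;
- $\{i: W_i\text{ is finite}\}$ is $\Sigma^0_2$-complete;
- $\{i: W_i=\mathbb N\}$ is $\Pi^0_2$-complete;
- $\{i: W_i\text{ is cofinite}\}$ is $\Sigma^0_3$-complete.

For unrestricted theories, the next theorem is a routine index set argument. Theorem 2 is what brings it down to a single fact.

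**Theorem 3.** *There is a fixed $k$ such that the following hold for facts $\forall\vec x\,P(x_1,\dots,x_k,t)$ with non-rigid function symbols, when equality is allowed in answers.*

1. *Deciding whether the fixed answer $\theta$ is optimal is $\Pi^0_2$-complete.*
2. *Deciding whether an optimal answer exists is $\Sigma^0_3$-complete.*

*Optimality remains in $\Pi^0_2$, and existence in $\Sigma^0_3$, for arbitrary finite theories, questions and answers, with or without rigid symbols.*

*Proof.* Being an answer is recursively enumerable by [2, Theorem 1], and so is entailment. A sentence is optimal iff it is an entailed answer and entails every entailed answer. This is a $\Pi^0_2$ condition, and both upper bounds follow.

For hardness, work in the language of arithmetic with an extra constant $r$. Let $\mathsf Q$ be Robinson arithmetic, and let $W(x,y)$ be a $\Sigma_1$ formula defining $y\in W_x$. Put $\tau_i:=\mathsf Q\land\neg W(\bar i,r)$. Since $\mathsf Q$ proves all true $\Sigma_1$ sentences, $\tau_i\land r\approx\bar j$ is satisfiable iff $j\notin W_i$.

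We pack a structure for this language into one relation, by the universal closure $\kappa$ of

$$
Rx_1\dots x_{10}\leftrightarrow
\bigl(x_1\approx0\land x_2\approx r\land x_4\approx Sx_3\land x_7\approx x_5+x_6\land x_{10}\approx x_8\cdot x_9\bigr).
$$

The structure can be recovered from $R$ by projections. So an $R$-sentence $\varepsilon$ says that $R$ arises in this way, and each arithmetical sentence $\phi$ has a translation $\phi^\bullet$ into an $R$-sentence. With a new unary predicate $N$, let

$$
\sigma_i:=\neg\varepsilon\lor\Bigl(\kappa\land\bigl(\tau_i\to(N0\land\forall x(Nx\to NSx)\land\neg Nr)\bigr)\Bigr).
$$

A suitable $N$ exists iff $r$ is not the value of a numeral. Therefore $(D,R)$ expands to $\sigma_i$ iff it satisfies none of the sentences

$$\xi_j:=\varepsilon\land(\tau_i\land r\approx\bar j)^\bullet\qquad(j\in\mathbb N).$$

Hence the sentences $\neg\xi_j$ axiomatize $\mathrm{Th}_R(\sigma_i)$. The $\xi_j$ are pairwise incompatible and have only infinite models, and $\xi_j$ is satisfiable iff $j\notin W_i$.

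By Theorem 2(3), $\theta$ is optimal for $A_{\{\sigma_i\}}$ iff $W_i=\mathbb N$.

If $W_i$ is cofinite, the conjunction of the $\neg\xi_j$ with $j\notin W_i$ is optimal for $\sigma_i$. Conversely, if $\sigma_i$ has an optimal answer, then by compactness finitely many $\neg\xi_j$ entail all the others. A model of one $\xi_j$ satisfies the negations of the rest, so only finitely many $\xi_j$ are satisfiable. By Theorem 2(4), then, $A_{\{\sigma_i\}}$ has an optimal answer iff $W_i$ is cofinite.

Finally, the sentences $\sigma_i$ differ only in the ground term $\bar i$. So one value of $m$, and hence of $k$, serves for all of them. ∎

Whenever $W_i\ne\mathbb N$, the term in this proof is universal on all finite sets and on no infinite set. So the cardinals in which a term is universal do not determine whether its fact has an optimal answer.

### 3.1 Limits on Question Answering Algorithms

Following [2], an algorithm that outputs a sequence of sentences is *sound* if all its outputs are entailed answers. It is *complete* if every entailed answer follows from one of its outputs. Such algorithms exist, and one might hope for one that falls silent once it has said all there is to say. The exact degree in Theorem 3 rules this out.

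**Corollary 1.** *Consider the facts of Theorem 3, with equality allowed in answers.*

1. *No procedure, even with an oracle for the halting problem, returns an optimal answer for every fact that has one. This holds whatever the procedure does on the other facts.*
2. *For every sound and complete algorithm, there is a fact with an optimal answer on which the algorithm produces infinitely many outputs. All but finitely many of them follow from an earlier output.*
3. *On the facts that have an optimal answer, the length of a shortest one is not bounded by any total function of the fact that is computable from $\emptyset''$.*

*Proof.* The oracle $\emptyset''$ decides whether a given answer is optimal. By Theorem 3, it does not decide whether an optimal answer exists.

(1) Given such a procedure, $\emptyset''$ could decide whether it halts on a given fact, and then test its output. This would decide existence.

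(2) Suppose an algorithm produced only finitely many outputs whenever an optimal answer exists. With a halting oracle we could wait for the last output and return the conjunction of all of them. This conjunction is optimal, contradicting (1). So there are infinitely many outputs on some fact with an optimal answer. By completeness, one of them entails that answer, and hence all later outputs.

(3) Given such a bound, $\emptyset''$ could decide existence by testing the finitely many $P$-sentences within the bound, up to renaming of variables. ∎

The completeness argument for the tableau algorithm of [2] uses an unskolemization step whose result entails every answer entailed by its input. Applied to a fact, such a step must return an optimal answer. By Corollary 1(1), it cannot be carried over to the extension with equality proposed there, even if it is only required to work when a correct result exists.

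### 3.2 Unary and Binary Predicates

We have not tried to minimize $k$ in Theorem 3. For undecidability alone, however, the least arity can be determined exactly.

The argument counts elements in finite domains. It borrows two ideas from equational logic: McKenzie's simulation of first order spectra by identities [10], and the merging of identities by means of a Pixley operation [12]. Riis [13] proves other undecidability results about terms on finite sets.

**Theorem 4.** *Consider single facts with non-rigid function symbols, with equality allowed in answers.*

1. *If $P$ is unary, an optimal answer always exists, and it is decidable whether a given $P$-sentence is optimal.*
2. *If $P$ is binary, it is $\Pi^0_1$-hard to decide whether $\theta=\forall y\exists y'\,Pyy'$ is optimal, and $\Sigma^0_2$-hard to decide whether an optimal answer exists. This holds already for facts $\forall y\forall\vec z\,P(y,t(y,\vec z))$.*

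*Proof.* (1) If the argument of $P$ is a variable, then $\forall x\,Px$ is optimal. Otherwise $\exists x\,Px$ is optimal, since the outermost function symbol can be interpreted as a constant function with its value in $P$. Equivalence of $P$-sentences is decidable, because monadic logic with equality is decidable.

(2) *Step 1: from a sentence to identities.* Let $\sigma$ be a sentence with a two-element model. As in Theorem 1, pass to a universal sentence with the same model sizes above 1, whose quantifier-free matrix $\alpha$ has no predicate but equality. Now let $[\,\cdot,\cdot,\cdot,\cdot\,]$ be a new function symbol, and define $\langle\alpha\rangle$ from it by (3). Let $\Gamma$ consist of five identities, in which $a,b,u,v,u',v'$ are variables not occurring in $\alpha$:

$$
\begin{gathered}
{}[a,a,u,v]\approx u,\qquad [a,b,u,u]\approx u,\qquad [a,b,a,b]\approx b,\\
[a,b,[a,b,u,v],[a,b,u',v']]\approx[a,b,u,v'],\qquad \langle\alpha\rangle(u,v)\approx u.
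\end{gathered}
$$

Every model of the universal sentence becomes a model of $\Gamma$ if the bracket is interpreted as $\Delta$. In particular, $\Gamma$ has a two-element model. By taking powers and using the Löwenheim–Skolem theorem, it has models of all infinite sizes.

Conversely, let $D$ carry a model of $\Gamma$ of prime size. Fix $a,b,o\in D$, and write $u*v=[a,b,u,v]$. Then $u*u=u$ and $(u*v)*(u'*v')=u*v'$. It follows that $u\mapsto(u*o,\,o*u)$ is a bijection from $D$ onto $(D*o)\times(o*D)$, with inverse $(u,v)\mapsto u*v$.

Since $|D|$ is prime, one factor is a singleton. As $u*v=(u*o)*(o*v)$, the operation $*$ then depends on only one of its arguments. Being idempotent, it is a projection. It is the first projection if $a=b$, by the first identity, and the second if $a\ne b$, by the third. So the bracket denotes $\Delta$, and the last identity makes $\alpha$ universally true. Hence $\sigma$ has a model of size $|D|$.

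*Step 2: from identities to one term.* Write the identities of $\Gamma$ as $\ell_l\approx r_l$ for $l=3,\dots,7$. Rename variables so that no two identities share a variable and none contains $y$, $z_1$ or $z_2$. With new symbols $\mu$ and $g$, put

$$
S_1(y):=\mu(z_1,z_1,y),\qquad S_2(y):=\mu(y,z_2,y),\qquad S_l(y):=\mu(y,\ell_l,r_l)\quad(3\le l\le7).
$$

Let $t:=g(S_7(\cdots S_1(y)\cdots))$, and let $A$ be the universal closure of $P(y,t)$.

(a) *If $\Gamma$ has a model on $D$, then every $(D,P)\models\theta$ expands to $A$.* Interpret $\mu(a,b,c)$ as $c$ if $a=b$, and as $a$ otherwise. Then every $S_l(y)$ equals $y$. Let $g$ choose a $P$-successor of its argument.

(b) *If $D$ is finite and $(D,=)$ expands to $A$, then $\Gamma$ has a model on $D$.* Here $t=y$ holds identically. For any values of the variables other than $y$, the maps $S_1,\dots,S_7,g$ compose to the identity. Since $D$ is finite, each of them is a permutation.

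Changing the variables of one $S_l$ leaves the other maps unchanged, and therefore leaves $S_l$ unchanged too. So $S_l$ denotes a permutation $\pi_l$ that is independent of those variables. Setting $z_1=z_2=y$ gives $\pi_1=\pi_2$. If $a$ and $b$ are the values of $\ell_l$ and $r_l$ under some assignment, then

$$\pi_l(a)=\mu(a,a,b)=\pi_1(b)=\pi_2(b)=\mu(b,a,b)=\pi_l(b).$$

Hence $a=b$, which proves (b).

*Step 3: from model sizes to answers.* If $\sigma$ has models of all finite sizes, then $\theta$ is optimal by (a). If it has models of all but finitely many finite sizes, then by (a) only finitely many models of $\theta$ fail to expand, up to isomorphism, and these are finite. Excluding them yields an optimal answer.

Suppose instead that $\sigma$ has no model of some prime size. By Step 1 and (b), the structure $(D,=)$ of that size does not expand to $A$. The sentence excluding it is then an entailed answer that $\theta$ does not entail. So $\theta$ is not optimal.

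If infinitely many primes are missing, an optimal answer would fail in arbitrarily large finite structures $(D,=)$. By compactness it would fail in an infinite one, contradicting (a). So there is no optimal answer.

*Step 4: the reduction.* Take a machine that enumerates $W_i$ without repetition and outputs nothing before step 3. Consider the numbers $n\geq1$ such that the machine outputs nothing at any step $s$ with $n/2<s\le n$. Membership in this set is decidable in time polynomial in $n$, uniformly in $i$. By the standard encoding of time-bounded computations in finite structures [8], we can compute a sentence $\sigma$ whose finite models have exactly these sizes. The size 2 is among them.

If $W_i$ is empty, no size is missing. If $W_i$ is finite, only finitely many are. On the other hand, an output at step $s$ removes a prime between $s$ and $2s-1$, by Bertrand's postulate. By Step 3, $\theta$ is optimal iff $W_i$ is empty, and an optimal answer exists iff $W_i$ is finite. ∎

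## 4 Conclusion

With equality in answers and non-rigid function symbols, a single Prolog fact can carry the answers of any finite theory to an atomic question, on domains with at least two elements. For such facts, optimality and the existence of optimal answers reach the highest complexity they have for any theory. In particular, the optimality problem left open in [2] is undecidable, and it is so from arity two onward.

Three problems remain.

**Logical.** What is the least arity for which Theorem 3 holds? For binary predicates, the lower bounds of Theorem 4 are one level below the general upper bounds.

**Linguistic.** The facts of Section 2 get their strength from answers that say when a relation holds of *only one* object. Is there a natural class of exhaustive answers, richer than the equality-free ones, for which the complexity drops?

**Computational.** Our terms nest non-rigid function symbols and use them repeatedly. Which restrictions on nesting or repetition make the existence of an optimal answer decidable in the presence of equality?
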